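\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\tbD}{\widetilde{\mathbf{D}}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}

\title{\bf Learning Unit-Demand Prices: A Short Proof by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teng and Wang showed that $\tilde\Theta(n/\eps^2)$ samples are necessary and sufficient for learning $\eps$-optimal item prices for a unit-demand buyer with $n$ independent values in $[0,1]$. We give a short, elementary proof. For the upper bound we differentiate the revenue along the straight line from the true marginals to the empirical ones. For the lower bound we maximize a quadratic. The same derivative gives their $\tilde O(n^2/\eps^3)$ bound for pricing queries. One further lemma removes the logarithmic gap: at confidence $1-\delta$, the sample complexity is $\Theta((n+\log(1/\delta))/\eps^2)$.
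\end{abstract}

\section{Introduction}

Posting one price per item is the most familiar way to sell to a buyer who wants at most one of $n$ items. The buyer draws values $v_1,\dots,v_n\in[0,1]$ from a product distribution $\bD=D_1\times\cdots\times D_n$, sees prices $p_1,\dots,p_n$, and takes an item of largest utility $v_i-p_i$, unless all utilities are negative. A pricing is \emph{$\eps$-optimal} if no other pricing beats its expected revenue by more than $\eps$.

A seller who does not know $\bD$ must learn the prices from data. With \emph{sample access} \cite{CR14}, the seller sees independent value vectors drawn from $\bD$. With \emph{pricing query access} \cite{PSTW23,TW25}, the seller names an item $i$ and a price $p$, and learns only whether a fresh draw from $D_i$ is at least $p$.

Teng and Wang \cite{TW25} determined the sample complexity up to logarithmic factors and bounded the query complexity. The obstacle in their analysis is that raising the values can lower the revenue. They overcome it by constructing a dominated auxiliary distribution and proving an approximate form of revenue monotonicity, once for each model. We show that one derivative computation can replace all of this.

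\subsection{Our Results}

Throughout, $0<\eps,\delta\le 1/3$. A learner \emph{succeeds} if, for every product distribution on $[0,1]^n$, it outputs an $\eps$-optimal pricing with probability at least $1-\delta$. Our main contribution is a simple proof of both halves of \cite[Theorem 1.1]{TW25}, in the following form.

\begin{Theorem}\label{thm:main}
There is a successful learner that uses $O\big(\frac{n}{\eps^2}\log\frac{n}{\eps\delta}\big)$ samples. For every $n\ge1$ and $\eps\le10^{-3}$, every successful learner uses $\Omega\big(\frac{n+\log(1/\delta)}{\eps^2}\big)$ samples.
\end{Theorem}

The key lemma also yields their second main result \cite[Theorem 1.2]{TW25}.

\begin{Theorem}\label{thm:main-query}
There is a successful learner that uses $O\big(\frac{n^2}{\eps^3}\log^3\frac{n}{\eps\delta}\big)$ pricing queries.
\end{Theorem}

With $L=\log\frac{n}{\eps\delta}$, the factors $L$ and $L^3$ above replace $L^4\log^2L$ and $L^9$ in \cite{TW25}. As in that paper, both learners run in polynomial time for fixed $\eps$. We do not treat its query lower bound for the ex-ante relaxation, which is a different problem.

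A sharper one-dimensional estimate closes the gap in Theorem~\ref{thm:main}. To our knowledge the resulting bound is new. It is not needed for the two theorems above.

\begin{Theorem}\label{thm:sharp}
There is a successful learner that uses $O\big(\frac{n+\log(1/\delta)}{\eps^2}\big)$ samples.
\end{Theorem}

\subsection{Technical Overview}

\paragraph{Sample Complexity Upper Bound}
With $\tilde O(n/\eps^2)$ samples, every tail probability $q$ of every item is known to within $\eps q+\eps/n$. Move all marginals at once from the truth to the estimate. When the other values are fixed, item $i$ sells exactly when $v_i$ lies in some tail. So item $i$ changes the revenue at rate at most $\eps\Pr[i\text{ sells}]+\eps/n$. At most one item sells, so these rates add up to at most $2\eps$. This holds for all price vectors together.

\paragraph{Sample Complexity Lower Bound}
From \cite{TW25} we take the support $\{0,\frac12,1\}$, the pairing of items, and the use of Hellinger distance. We choose the probabilities differently, so that the revenue of every pricing is bounded by an explicit quadratic, with equality at the optimum. This replaces their asymptotic optimization of a base instance and their price-swapping argument.

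\paragraph{Query Complexity Upper Bound}
It is enough to learn the tails to the same accuracy $\eps q+\eps/n$. This target, and the idea of meeting it by binary search over rounded values, come from \cite{TW25}. We run the search as a single recursion, which a telescoping sum analyzes.

\subsection{Related Work}

\paragraph{Hybrid arguments}
The closest idea is due to Cai and Daskalakis \cite{CD17}. They replace the marginals one at a time and use the fact that a purchase event is an interval in each coordinate. This adds up the absolute errors of the marginals, which is essentially the case $\alpha=0$ of our Lemma~\ref{lma:key}, and leads to $\tilde O(n^2/\eps^2)$ samples. Our addition is to move the marginals simultaneously. The sale probabilities then refer to one distribution, so relative errors are averaged instead of added. The derivative is of the kind that appears in the Margulis--Russo formula \cite{Mar74,Rus81}.

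\paragraph{Other routes to the sample upper bound}
The proof in \cite{TW25} builds on the theory of Guo, Huang, Tang and Zhang \cite{GHTZ21}. Two older methods also give $\tilde O(n/\eps^2)$ samples and, unlike ours, allow correlated values. Balcan, Sandholm and Vitercik \cite{BSV} bound the pseudo-dimension of unit-demand pricing by $O(n\log n)$ by counting cells of hyperplane arrangements, and then invoke the uniform convergence theorem for pseudo-dimension. Alternatively, one can round the prices by Nisan's method and take a union bound over the resulting grid, in the manner of Balcan, Blum, Hartline and Mansour \cite{BBHM08}.

Both methods concern the joint empirical distribution, which is not a product. To recover the running time in \cite{TW25} they need a further transfer argument, such as that of Fu and Lin \cite{FL20}. Both also use whole value vectors, which pricing queries do not reveal. Our sample bound needs no dimension theory, rounding or transfer argument, and its one lemma serves both models.

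\paragraph{Relative errors}
Uniform estimates with relative plus additive error are classical; see Li, Long and Srinivasan \cite{LLS01}. We prove the cases we need. For Theorem~\ref{thm:sharp} we use symmetrization with an offset, as in \cite{LRS15,ZH16}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} collects notation and standard facts. Theorem~\ref{thm:main} is proved in Section~\ref{sec:upper} (upper bound) and Appendix~\ref{sec:lower} (lower bound). Section~\ref{sec:query} proves Theorem~\ref{thm:main-query}, and Appendix~\ref{sec:sharp} proves Theorem~\ref{thm:sharp}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Buying nothing is option $0$, with $v_0=p_0=0$. The buyer takes an option of largest utility. Ties go to the higher price, as in \cite{TW25}, and then to the higher index. Lowering a price above $1$ to $1$ never reduces the payment, so we take $\bp\in[0,1]^n$. The expected payment is $\rev_{\bD}(\bp)$, and $\rev^*_{\bD}=\sup_{\bp}\rev_{\bD}(\bp)$.

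\subsection{Computational Complexity}

The following result is used only for running times, as it is in \cite{TW25}.

\begin{Theorem}[{\cite[Theorem 1]{CD15}}]\label{thm:ptas}
Given $\eta>0$ and a product distribution on $[0,1]^n$ with explicitly listed, finitely supported marginals, an $\eta$-optimal pricing can be computed in time polynomial in the input size and $n^{\poly(1/\eta)}$.
\end{Theorem}

\subsection{Distribution Distance Metrics}

A \emph{tail} is a set $[x,1]$ or $(x,1]$ with $x\in[0,1]$. In particular, the empty set is a tail. For distributions $D,E$ on $[0,1]$, define
\[
d(D,E)=\sup_{\text{tails }A}\big|\ell(D(A))-\ell(E(A))\big|,\qquad\text{where }\ell(q)=\ln(1+nq).
\]

The lower bound uses the squared Hellinger distance $H^2(P,Q)=\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ and Le Cam's testing bound (see \cite[Chapter 2]{Tsy09}). Let $P,Q$ be product distributions that differ in $k$ factors, with $H^2\le h\le\frac12$ in each. If a test distinguishes $P$ from $Q$ with average error probability at most $\beta\le\frac12$, then
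\begin{equation}\label{eq:test}
4kh\ \ge\ \ln\frac1{4\beta(1-\beta)}.
\end{equation}
Indeed, $\rho=1-H^2(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ is multiplicative over factors, so $\rho\ge(1-h)^k\ge e^{-2kh}$. By Cauchy--Schwarz, $1-2\beta\le\frac12\sum_x|P(x)-Q(x)|\le\sqrt{1-\rho^2}$, and \eqref{eq:test} follows.

\subsection{Concentration Inequalities}

Let $\hat q$ be the average of $N$ independent Bernoulli variables of mean $q$. Bernstein's inequality states that $\Pr[|\hat q-q|\ge s]\le2\exp\big(-Ns^2/(2q+2s/3)\big)$. Let $0<\eta\le1$ and $s=\frac\eta2(q+\frac1n)$. If $|\hat q-q|<s$, then $\frac{1+n\hat q}{1+nq}\in[1-\frac\eta2,1+\frac\eta2]\subseteq[e^{-\eta},e^\eta]$. Hence
\begin{equation}\label{eq:bern}
\Pr\big[|\ell(\hat q)-\ell(q)|>\eta\big]\ \le\ 2\exp\big(-\tfrac{3}{28}N\eta^2(q+\tfrac1n)\big)\ \le\ 2e^{-N\eta^2/(10n)}.
\end{equation}

\section{$n/\eps^2$ Upper Bound for Sample Complexity}\label{sec:upper}

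We analyze the learner used in \cite{GHTZ21,TW25}. It draws $N$ samples, lets $E_i$ be the empirical distribution of their $i$th coordinates, and outputs an $\eta$-optimal pricing for $\bE=E_1\times\cdots\times E_n$. By Theorem~\ref{thm:ptas}, this takes time polynomial in $N$ and $n^{\poly(1/\eta)}$.

\begin{Theorem}\label{thm:upper}
This learner succeeds when $\eta=\eps/17$ and $N\ge\frac{10n}{\eta^2}\ln\frac{2n^2}{\eta\delta}$.
\end{Theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

All that we need to know about pricing is the next lemma, which Section~\ref{sec:key} proves.

\begin{Lemma}\label{lma:key}
Let $\bD,\bE$ be product distributions on $[0,1]^n$ and let $\alpha,z_1,\dots,z_n\ge0$. Suppose that
\[
|D_i(A)-E_i(A)|\ \le\ \alpha\min\{D_i(A),E_i(A)\}+z_i
\]
for every item $i$ and tail $A$. Then $|\rev_{\bD}(\bp)-\rev_{\bE}(\bp)|\le\alpha+\sum_iz_i$ for every $\bp$.

In particular, if $d(D_i,E_i)\le\gamma\le1$ for every $i$, then $|\rev_{\bD}(\bp)-\rev_{\bE}(\bp)|\le4\gamma$ for every $\bp$.
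\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: The tails are accurate.}
Generate the samples of item $i$ by applying a nonincreasing quantile function to independent uniform variables in $[0,1]$. Let $\hat q_i(x)$ be the fraction of these variables below $x$, and put $K=\lceil n/\eta\rceil$. By \eqref{eq:bern} and a union bound over $n(K-1)\le n^2/\eta$ events, with probability at least $1-\delta$,
\[
|\ell(\hat q_i(x))-\ell(x)|\le\eta\qquad\text{for all $i$ and all }x\in\{0,\tfrac1K,\dots,1\}.
\]
Almost surely no uniform variable is a grid point. So if $A$ is a tail and $x\le D_i(A)\le x'$ for consecutive grid points $x,x'$, then $\hat q_i(x)\le E_i(A)\le\hat q_i(x')$. Since $\ell(x')-\ell(x)\le n/K\le\eta$, we get $d(D_i,E_i)\le2\eta$.

\smallskip\noindent\textbf{Step 2: The revenues are accurate.}
By Lemma~\ref{lma:key}, $\rev_{\bD}$ and $\rev_{\bE}$ differ by at most $8\eta$ everywhere. An $\eta$-optimal pricing for $\bE$ is therefore $17\eta$-optimal for $\bD$.
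\end{proof}

\subsection{Differentiating the Revenue: Proof of Lemma~\ref{lma:key}}\label{sec:key}

\begin{proof}
Fix $\bp$, an item $i$, and the other values $\bv_{-i}$. Let $b_i$ be the price of the buyer's favorite option other than $i$. The values $v_i$ at which the buyer prefers $i$ to that option form a tail $A_i$. Both $b_i$ and $A_i$ are determined by $\bv_{-i}$, and the payment is
\[
b_i+(p_i-b_i)\,\one[v_i\in A_i].
\]
For $t\in[0,1]$, let $\bM^t$ be the product of the mixtures $M_i^t=(1-t)D_i+tE_i$. Revenue is linear in each marginal, so the product rule gives
\[
\frac{d}{dt}\rev_{\bM^t}(\bp)=\sum_{i=1}^n\E_{\bv_{-i}\sim\bM^t_{-i}}\Big[(p_i-b_i)\big(E_i(A_i)-D_i(A_i)\big)\Big].
\]
We have $|p_i-b_i|\le1$ and $\min\{D_i(A_i),E_i(A_i)\}\le M_i^t(A_i)$. The expectation of $M_i^t(A_i)$ is the probability that $i$ sells under $\bM^t$. As at most one item sells,
\[
\Big|\frac{d}{dt}\rev_{\bM^t}(\bp)\Big|\ \le\ \sum_{i=1}^n\Big(\alpha\Pr_{\bM^t}[i\text{ sells}]+z_i\Big)\ \le\ \alpha+\sum_{i=1}^nz_i.
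\]
Integrating over $t\in[0,1]$ proves the first statement.

For the second, $|\ell(x)-\ell(y)|\le\gamma\le1$ implies $|x-y|\le(e^\gamma-1)(\min\{x,y\}+\frac1n)$, and $e^\gamma-1\le2\gamma$. So we may take $\alpha=2\gamma$ and $z_i=2\gamma/n$.
\end{proof}

\section{$n^2/\eps^3$ Upper Bound for Query Complexity}\label{sec:query}

In this section $\eta=\eps/39$ and $K=\lceil\eta^{-2}\rceil$. Let $\tbD$ be the distribution obtained from $\bD$ by rounding every value down to a multiple of $1/K$. A query at such a multiple has the same answer before and after rounding, so we can query $\tbD$ at these prices.

\subsection{Proof of Theorem~\ref{thm:main-query}}

We use two lemmas, proved in the next subsection. The first is Nisan's discounting argument (see \cite{BBHM08,CHK07}).

\begin{Lemma}\label{lma:nisan}
For every $\bp$ we have $\rev_{\bD}((1-\eta)\bp)\ge\rev_{\tbD}(\bp)-3\eta$. The same holds with $\bD$ and $\tbD$ exchanged.
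\end{Lemma}

\begin{Lemma}\label{lma:bisect}
Let $G$ be a distribution on $\{0,\frac1K,\dots,1\}$. With $O\big(\frac n{\eps^3}\log^3\frac n{\eps\delta}\big)$ queries at these points, one can find a distribution $E$ on them such that $d(G,E)\le4\eta$ with probability at least $1-\delta/n$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main-query}]
Apply Lemma~\ref{lma:bisect} to each marginal of $\tbD$, and let $\bE$ be the product of the results. Compute an $\eta$-optimal pricing $\bp$ for $\bE$ by Theorem~\ref{thm:ptas}, and output $(1-\eta)\bp$. With probability at least $1-\delta$, Lemma~\ref{lma:key} shows that $\rev_{\tbD}$ and $\rev_{\bE}$ differ by at most $16\eta$ everywhere, so $\bp$ is $33\eta$-optimal for $\tbD$. Using Lemma~\ref{lma:nisan} twice,
\[
\rev_{\bD}((1-\eta)\bp)\ \ge\ \rev^*_{\tbD}-36\eta\ \ge\ \rev^*_{\bD}-39\eta.\qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas~\ref{lma:nisan} and~\ref{lma:bisect}}

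\begin{proof}[Proof of Lemma~\ref{lma:nisan}]
Let $\|\bv-\bv'\|_\infty\le\eta^2$. Suppose that $\bv$ chooses option $i$ at prices $\bp$, and $\bv'$ chooses option $j$ at prices $(1-\eta)\bp$. Then
\[
v_i-p_i\ge v_j-p_j\qquad\text{and}\qquad v'_j-(1-\eta)p_j\ge v'_i-(1-\eta)p_i.
\]
Adding gives $\eta(p_j-p_i)\ge-2\eta^2$, so $(1-\eta)p_j\ge p_i-3\eta$. Apply this to a value vector and its rounding, in either order, and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:bisect}]
Let $q_k=G([k/K,1])$. To \emph{probe} $k$ is to make $N=\big\lceil\frac{10n}{\eta^2}\ln\frac{2nK}\delta\big\rceil$ queries at price $k/K$ and record their average $\hat q_k$. Probe $0$ and $K$, and apply the following rule recursively, starting from $[0,K]$.
\begin{quote}
If $b-a\ge2$ and $\ell(\hat q_a)-\ell(\hat q_b)>3\eta$, probe $c=\lfloor\frac{a+b}2\rfloor$ and split $[a,b]$ into $[a,c]$ and $[c,b]$.
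\end{quote}
Put $e_k=\min\{\hat q_a: a\le k,\ a\text{ probed}\}$. This sequence is nonincreasing and $e_0=1$, so $E([k/K,1])=e_k$ defines a distribution on the grid.

For the analysis, draw the answers for all $k$ in advance. By \eqref{eq:bern}, with probability at least $1-\delta/n$ we have $|\ell(\hat q_k)-\ell(q_k)|\le\eta$ for all $k$. Assume this event.

\smallskip\noindent\textbf{Accuracy.}
Since $q_k$ is nonincreasing, $\ell(e_k)\ge\ell(q_k)-\eta$. If $k$ was probed, then $\ell(e_k)\le\ell(q_k)+\eta$. Otherwise $k$ lies strictly inside an unsplit interval $[a,b]$, and $\ell(e_k)\le\ell(\hat q_a)\le\ell(\hat q_b)+3\eta\le\ell(q_k)+4\eta$.

\smallskip\noindent\textbf{Number of queries.}
Across a split interval, $\ell(q_k)$ drops by more than $\eta$. Its total drop is at most $\ln(1+n)$, and intervals of equal depth have disjoint interiors. So there are at most $2+\lceil\log_2K\rceil\ln(1+n)/\eta$ probes, of $N$ queries each. We halt with an arbitrary output if more probes are called for, so the query bound holds on every run.
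\end{proof}

\appendix

\section{$n/\eps^2$ Lower Bound for Sample Complexity}\label{sec:lower}

\begin{Theorem}\label{thm:lower}
If $\eps\le10^{-3}$, every successful learner uses $N=\Omega\big((n+\log(1/\delta))/\eps^2\big)$ samples.
\end{Theorem}

By Markov's inequality, this also gives $\Omega(n/\eps^2)$ for learners with expected loss at most $\eps/3$, which is the form stated in \cite[Appendix A]{TW25}.

\paragraph{The hard instance.}
Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $\tau=100\eps\le0.1$, and define $r>0$ by $2r^{3m}=e^\tau$. Let $G^+$ and $G^-$ be the distributions on $\{0,\frac12,1\}$ with
\[
\Pr_{G^\pm}[v=0]=r^3e^{\mp\tau/m},\qquad \Pr_{G^\pm}[v\le\tfrac12]=r.
\]
The logarithms of these three numbers are $-\frac{\ln2}m<\frac{2\tau-\ln2}m<\frac{\tau-\ln2}{3m}$, and the second gap is at least $\frac1{4m}$. They lie in $[-\ln2,0]$, where the exponential has slope between $\frac12$ and $1$. So at each of the points $0$ and $\frac12$, both distributions have mass at least $\frac1{8m}$, and their masses differ by at most $\frac{2\tau}m$. Their masses at $1$ agree. Hence
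\begin{equation}\label{eq:hell}
H^2(G^+,G^-)\ \le\ \frac{(2\tau/m)^2}{4/(8m)}\ =\ \frac{8\tau^2}m.
\end{equation}
Split the items $1,\dots,2m$ into $m$ pairs, and let $T$ contain one item from each pair. In the instance $\bD^T$, the items of $T$ have distribution $G^+$ and their partners have distribution $G^-$. If $n$ is odd, the last item always has value $0$.

\begin{Lemma}\label{lma:loss}
For any $\bp$, let $S=\{i\le2m:p_i\le\frac12\}$. If $\bp$ is $\eps$-optimal for $\bD^T$, then $|S\triangle T|\le m/10$.
\end{Lemma}

\begin{proof}
A positive payment requires the event $B_1$ that an item in $S$ has positive value or an item outside $S$ has value $1$. A payment above $\frac12$ leaves utility below $\frac12$, so it requires the event $B_2$ that some item has value $1$ but no item in $S$ does. The payment is thus at most $\frac12(\one[B_1]+\one[B_2])$. Equality holds if the prices are $\frac12$ on $S$ and $1$ elsewhere, because ties go to the higher price.

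Put $a=r^{2m}$, $x=r^{|S|}$ and $t=\frac\tau m(|S\cap T|-|S\setminus T|)=\tau-\frac\tau m|S\triangle T|$. Then $\Pr[B_1]=1-x^3e^{-t}\cdot\frac ax$ and $\Pr[B_2]=x-a$, so
\[
2\,\rev_{\bD^T}(\bp)\ \le\ 1-a+x-ae^{-t}x^2\ \le\ 1-a+\frac{e^t}{4a}.
\]
The second inequality is tight when $2ax=e^t$. For the prices $\frac12$ on $T$ and $1$ elsewhere, $t=\tau$ and $2ax=2r^{3m}=e^\tau$, so both inequalities are tight. Since $a\le1$ and $-0.1\le t\le\tau$, every $\bp$ therefore satisfies
\[
\rev^*_{\bD^T}-\rev_{\bD^T}(\bp)\ \ge\ \frac{e^\tau-e^t}{8a}\ \ge\ \frac{\tau-t}{10}\ =\ \frac{10\eps}m\,|S\triangle T|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n\ge2$. We use Assouad's averaging argument (see \cite[Chapter 2]{Tsy09}). Draw $T$ uniformly, run the learner on $\bD^T$, and define $S$ from its output. By Lemma~\ref{lma:loss},
\[
\E|S\triangle T|\ \le\ \frac m{10}+2m\delta\ <\ 0.4\cdot2m.
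\]
So some item $i\le 2m$ has $\Pr[i\in S\triangle T]<0.4$, and this remains true after we suitably fix $T$ on the pairs not containing $i$. The test ``is $i\in S$?'' then distinguishes the two remaining instances with average error below $0.4$. Their sample distributions differ in $2N$ factors. By \eqref{eq:test} and \eqref{eq:hell}, $64N\tau^2/m\ge\ln(1/0.96)$, so $N=\Omega(n/\eps^2)$.

By Lemma~\ref{lma:loss}, the learner also distinguishes any $T$ from its complement in $\{1,\dots,2m\}$ with error at most $\delta$. Now $2mN$ factors differ, so $64N\tau^2\ge\ln\frac1{4\delta(1-\delta)}$. As $\delta\le\frac13$, this gives $N=\Omega(\log(1/\delta)/\eps^2)$.

For $n=1$, let the value be $1$ with probability $\frac12\pm2\eps$, and $\frac12$ otherwise. An $\eps$-optimal price exceeds $\frac12$ exactly when the sign is $+$. Here $H^2=1-\sqrt{1-16\eps^2}\le16\eps^2$, and \eqref{eq:test} with $k=N$ and $\beta=\delta$ gives the claim.
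\end{proof}

\section{Removing the Logarithm: Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

The logarithm in Theorem~\ref{thm:upper} comes from a union bound. Lemma~\ref{lma:key} only needs the sum of the additive errors to be small, and the following estimate controls that sum.

\begin{Lemma}\label{lma:offset}
Let $E$ be the empirical distribution of $N$ independent samples from a distribution $D$ on $[0,1]$. For $\eta>0$, put
\[
Z=\sup_{\text{tails }A}\Big\{|E(A)-D(A)|-\eta\big(E(A)+D(A)\big)\Big\}\ \ge\ 0.
\]
Then $\E\,e^{\eta NZ/2}\le3$.
\end{Lemma}

\begin{proof}
Let $X_1,\dots,X_N$ be the samples. By Jensen's inequality, $\E\,e^{\eta NZ/2}$ does not decrease if we replace $D$ in the definition of $Z$ by the empirical distribution of a second, independent sample $X'_1,\dots,X'_N$. Take independent uniform signs $s_j$, and exchange $X_j$ with $X_j'$ whenever $s_j=-1$. This preserves the joint law of the samples. By the triangle inequality, the resulting value of $NZ$ is at most $W+W'$, where
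\[
W=\sup_{\text{tails }A}\Big\{\Big|\sum_{j:X_j\in A}s_j\Big|-\eta\,\big|\{j:X_j\in A\}\big|\Big\}\ \ge\ 0
\]
and $W'$ is defined in the same way from the $X_j'$. By Cauchy--Schwarz, $\E\,e^{\eta NZ/2}\le\E\,e^{\eta W}$.

Condition on the $X_j$ and list them in decreasing order. A tail selects an initial segment of the list, so $W\le\max_{0\le k\le N}(|R_k|-\eta k)$ for a simple random walk $R_k$. Since $\cosh(2\eta)\le e^{2\eta^2}$, both sequences $\exp(2\eta(\pm R_k-\eta k))$ are nonnegative supermartingales starting at $1$. By Ville's maximal inequality, each reaches a level $y$ with probability at most $1/y$. Thus $\Pr[W\ge w]\le2e^{-2\eta w}$, and
\[
\E\,e^{\eta W}\ \le\ 1+\int_0^\infty\eta e^{\eta w}\cdot2e^{-2\eta w}\,dw\ =\ 3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Run the learner of Section~\ref{sec:upper} with $\eta=\eps/9$ and $N=\lceil2\eta^{-2}\ln(3^n/\delta)\rceil$. Let $Z_i$ be the variable of Lemma~\ref{lma:offset} for item $i$. These variables are independent, so Markov's inequality gives
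\[
\Pr\Big[\sum_iZ_i>\eta\Big]\ \le\ 3^ne^{-\eta^2N/2}\ \le\ \delta.
\]
Because $x+y=2\min\{x,y\}+|x-y|$, the hypothesis of Lemma~\ref{lma:key} holds with $\alpha=\frac{2\eta}{1-\eta}$ and $z_i=\frac{Z_i}{1-\eta}$. So with probability at least $1-\delta$, the functions $\rev_{\bD}$ and $\rev_{\bE}$ differ by at most $\frac{3\eta}{1-\eta}\le4\eta$ everywhere, and the output is $9\eta$-optimal for $\bD$.
\end{proof}

\end{document}
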